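# Global sparse optimization with nonconvex fidelity terms: work linear in the sparsity for stable, localized operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of Tikhonov functionals with a sparsity penalty and a nonconvex fidelity term. The forward operator is a pointwise Lipschitz nonlinearity of arbitrary size, applied to a linear operator that is almost diagonal in wavelet coordinates after multilevel preconditioning. For such operators, a lower Lipschitz bound on sparse vectors, with any constant, replaces the usual contraction and smallness conditions. Under this bound, adaptive iterations started at zero reach, at a linear rate, $1+\epsilon$ times the minimum over all $s$-sparse vectors on the levels up to $J$. They also recover the unknown up to a multiple of the noise level and of its best $s$-term error on these levels. Although there are about $2^{dJ}$ coefficients, a step takes $CsJ^{m+3}$ operations, where $m$ is the number of arguments of the nonlinearity and a local residual integral counts as one operation. The constant is very large, but it is independent of the data and of the regularization parameter. For smooth fidelity terms and functionals with quadratic growth, we obtain linear convergence to the exact global minimizer. The main tool is a refinement rule that finds the relevant coefficients even where the gradient vanishes.

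**MSC 2020:** 65K10, 65J15, 65J20, 65T60, 65Y20, 90C26.

**Key Words:** Global optimization, sparse regularization, nonlinear operator equations, adaptive wavelet methods, multilevel preconditioning, instance optimality.

## 1 Introduction

We consider the problem of minimizing globally

$$\Gamma_{\boldsymbol\alpha}(u):=\|K(u)-y\|_Y^2+2\sum_{\mu\in\mathcal J}\alpha_\mu|u_\mu|,\qquad u\in\ell_2(\mathcal J),\tag{1}$$

where $K$ is nonlinear, $\mathcal J$ is a wavelet index set, and $\alpha_\mu\ge\alpha>0$. Global minimizers of (1) are known to regularize the equation $K(u)=y$ at optimal rates under two-sided Lipschitz estimates for $K$ in a negative norm, whatever the constants in these estimates are [17]. Iterated soft thresholding, on the other hand, in general finds only stationary points [6].

Dahlke, Fornasier, Friedrich and Raasch [13] proposed a way to close this gap, extending the linear theory in [14]. Their iteration starts at zero, has sparse iterates, finds its index set adaptively, and converges linearly to the global minimizer. It requires the gradient step to be a contraction on sparse vectors. They verify this, in particular, for $K=A+\sigma N$ when the preconditioned operator $A$ has the restricted isometry property and $\sigma$ is small.

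Other global results have related restrictions. They use small source elements [22], closeness to a linear map [5, 20], particular random observation models [8], or the structure of particular differential equations [21]. The adaptive wavelet schemes of optimal complexity in [10] require monotonicity or a good initial guess. Moment relaxations [16, 18] can treat functionals with many local minima, but they work on a full discretization and raise the relaxation order until convergence.

We show that for a large class of operators, stability suffices. Let

$$K(u)(x)=g\big(x,(Tu)(x)\big),\qquad x\in\Omega:=\mathbb R^d/\mathbb Z^d,\tag{2}$$

where $g(x,\cdot)$ is Lipschitz on $\mathbb R^m$ and the linear operator $T$ is *localized* (Definition 2.1). Preconditioned pseudodifferential operators in wavelet coordinates are localized. Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries, all on levels at most $J$. We prove the following.

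- Suppose that $\|u-v\|\le\kappa\|K(u)-K(v)\|$ on $\Sigma_{16s/\epsilon}$. Then an iteration started at zero reaches $(1+\epsilon)\inf_{\Sigma_s}\Gamma_{\boldsymbol\alpha}$ at a linear rate (Theorem 2.4). For weights that grow geometrically with the level, this gives an approximation scheme for the infimum over $\ell_2(\mathcal J)$.
- Under the same bound on $\Sigma_{2s}$, an iteration with decreasing thresholds recovers every $u^\dagger\in\ell_2$ up to a multiple of the noise level and of $\operatorname{dist}(u^\dagger,\Sigma_s)$ (Theorem 2.6). The bound on $\Sigma_s$ is necessary for any method to do so.
- If the fidelity integrand has a Lipschitz gradient and $\Gamma_{\boldsymbol\alpha}$ grows quadratically around its global minimizer, then the minimizer itself can be computed at a linear rate (Theorem 2.8).

In the first two cases a step takes $CsJ^{m+3}$ operations. In the third, $s$ is replaced by $1+\Gamma_{\boldsymbol\alpha}(0)/\alpha^2$, and two thresholded gradients are needed in addition. Thus the work is linear in the sparsity and polylogarithmic in the resolution. To our knowledge, such bounds were not available for functionals that may have spurious local minimizers on all scales.

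There are three limitations. The integral of the squared residual over a cube is counted as one operation. The constant $C$ is far too large for practical use, so these are statements about complexity. Finally, $C$ depends on $\kappa$, so we obtain no bound uniform in $J$ for infinitely smoothing operators such as those in [13, §3.3].

The proof has three parts. First, after deleting a small fraction of the indices, we approximate $Tu$ by a martingale. This combines the shifting technique of Baker [2] and Arora [1], the shifts of Chan [7], and the good cubes of Nazarov, Treil and Volberg [19]. Second, we decide where to refine. This is the main new step, since a gradient gives no information at a spurious minimizer. We refine according to a maximal function of the residual, and we prove that every sparse correction can be cut down to the resulting tree at a small loss. The rule resembles the modified error indicators of Binev and DeVore [4], and its analysis uses an observation of Coifman and Rochberg [12]. Third, we minimize on the tree by dynamic programming. This is a standard device; see [3] for a recent use in sparse optimization.

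Section 2 states a general descent result and derives the convergence theorems from it. Section 3 treats preconditioning, regularization, compositions of operators, and the martingale approximation. Section 4 proves the descent result.

## 2 Convergence analysis

In this section we fix the setting and state a descent result that needs neither convexity nor stability. We then apply it to Lipschitz nonlinearities and to smooth fidelity terms.

### 2.1 General setting

Each $\mu\in\mathcal J$ has a level $|\mu|\in\mathbb N_0$ and a location $x_\mu\in\Omega$. We assume that the number of indices of level $j$ located in a cube of side $2^{-j}$ is uniformly bounded. Redundant systems are allowed. Distances in $\Omega$ are measured in the maximum norm, and $\|\cdot\|$ is the norm of $\ell_2$ or $L_2$, or the associated operator norm. For an integer $J\ge1$ we put

$$\Lambda_J:=\{\mu:|\mu|\le J\},\qquad \Sigma_s:=\{u\in\ell_2(\Lambda_J):\|u\|_0\le s\},\qquad\sigma_s(v):=\operatorname{dist}(v,\Sigma_s),$$

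where $\|u\|_0:=\#\operatorname{supp}u$.

**Definition 2.1.** A bounded linear operator $B:\ell_2(\mathcal J)\to L_2(\Omega;\mathbb R^m)$ is *banded* if there are $R\ge1$ and $\vartheta>0$ such that

- (B1) $Be_\mu$ vanishes outside $\{x:|x-x_\mu|\le R2^{-|\mu|}\}$;
- (B2) $\int_\Omega Be_\mu=0$ for $|\mu|>R$;
- (B3) $\|(Bh)(\cdot+z)-Bh\|\le R(2^j|z|)^\vartheta\|h\|$ for all $z$ and all $h$ supported on a single level $j$.

An operator is *localized* if it is a limit of banded operators in the operator norm.

Throughout, $T$ is localized and $Y=L_2(\Omega;\mathbb R^{m'})$. The operator $K$ is given by (2), where $g$ is measurable in $x$, $L$-Lipschitz in its second argument, and $g(\cdot,0)\in Y$. We allow general separable penalties,

$$\Gamma(u):=\|K(u)-y\|^2+\sum_\mu p_\mu(u_\mu),\tag{3}$$

with $p_\mu:\mathbb R\to[0,\infty)$ lower semicontinuous and $p_\mu(0)=0$.

The pair $(K,y)$ is *stable of order $s$* with constant $\kappa\ge1$ if

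$$\|u-v\|\le\kappa\big(\|K(u)-y\|+\|K(v)-y\|\big),\qquad u,v\in\Sigma_s.\tag{4}$$

This holds for all $y$ if and only if $\|u-v\|\le\kappa\|K(u)-K(v)\|$ on $\Sigma_s$. The algorithms are given the constants in their hypotheses, and a banded approximation $B$ of $T$ of a fixed accuracy.

As one *operation* we count a step of real arithmetic, a comparison, a rounding to $O(J)$ digits, or one of the following:

- listing the indices of level $j$ in a cube of side $2^{-j}$, or averaging $Be_\mu$ over a cube;
- evaluating $p_\mu$, or minimizing $p_\mu$ plus a quadratic polynomial over a compact interval;
- evaluating, for the current iterate $u$, a cube $Q$ and $\xi\in\mathbb R^m$, the *local residual*

$$\int_Q\big|g\big(x,(Tu)(x)+\xi\big)-y(x)\big|^2\,dx.\tag{5}$$

For (1), the second item is soft thresholding followed by clipping. The third plays the role of the local error indicator in an adaptive finite element method. We do not analyze its quadrature.

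### 2.2 A general descent result

We write the change of the functional under a correction $h\in\ell_2(\Lambda_J)$ as

$$\Phi(h)=\int_\Omega W\big(x,(Th)(x)\big)\,dx+\sum_{\mu\in\Lambda_J}\varphi_\mu(h_\mu).$$

Here $W$ is measurable in $x$, the functions $\varphi_\mu:\mathbb R\to\mathbb R$ are lower semicontinuous, and $W(x,0)=\varphi_\mu(0)=0$. For a radius $\rho>0$ we make two assumptions. The first is

$$|W(x,\xi)-W(x,\xi')|\le L_0\big(w_0(x)+|\xi|+|\xi'|\big)|\xi-\xi'|,\qquad\|w_0\|\le\rho.\tag{6}$$

The second limits what can be gained locally:

$$W(x,\xi)\ge-w(x)\big(w(x)+|\xi|\big),\qquad\varphi_\mu(\zeta)\ge-w_\mu\big(w_\mu+|\zeta|\big).\tag{7}$$

Here $0\le w\in L_2(\Omega)$, and the given numbers $w_\mu\ge0$ vanish outside a given set $S\subset\Lambda_J$. We put

$$E:=\|w\|^2+\sum_\mu w_\mu^2.$$

In this setting, the operations involving $p_\mu$ and (5) are replaced by the same operations for $\varphi_\mu$ and by the integrals $\int_QW(x,\xi)\,dx$ and $\int_Qw^2$.

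**Theorem 2.2.** *Assume (6) and (7), and let $\epsilon\in(0,1]$ and $s>0$. There is a deterministic procedure that computes $h^+\in\ell_2(\Lambda_J)$ such that*

$$\Phi(h^+)\le(1-\epsilon)\Phi(h)+\epsilon\rho^2\tag{8}$$

*for every $h\in\ell_2(\Lambda_J)$ with $\Phi(h)\le0$, $\|h\|\le\rho$ and $\#(\operatorname{supp}h\setminus S)\le s$. It uses at most*

$$C\Big(1+\#S+\frac{sE}{\rho^2}\Big)J^{m+3}\tag{9}$$

*operations, where $C$ depends only on $\mathcal J$, $T$, $L_0$ and $\epsilon$.*

The proof is given in Section 4. We first record the consequence for (3).

**Lemma 2.3.** *Let $u\in\ell_2(\Lambda_J)$, $\rho>0$, $\Gamma(u)\le\rho^2$, $s\ge1$ and $\epsilon\in(0,1]$. With $C(s+\|u\|_0)J^{m+3}$ operations, where $C=C(\mathcal J,T,L,\epsilon)$, one can compute $u^+\in\ell_2(\Lambda_J)$ such that*

$$\Gamma(u^+)\le\Gamma(v)+\epsilon\rho^2\qquad\text{for all }v\in\Sigma_s\text{ with }\|v-u\|\le\rho.$$

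*Proof.* We have $\Gamma(u+h)-\Gamma(u)=\Phi(h)$ for

$$W(x,\xi):=|g(x,Tu(x)+\xi)-y(x)|^2-|K(u)(x)-y(x)|^2,\qquad\varphi_\mu(\zeta):=p_\mu(u_\mu+\zeta)-p_\mu(u_\mu).$$

Conditions (6) and (7) hold with $L_0=\max(2L,L^2)$, $w_0=w=|K(u)-y|$, $w_\mu^2=p_\mu(u_\mu)$ and $S=\operatorname{supp}u$. Thus $E=\Gamma(u)\le\rho^2$.

Apply Theorem 2.2 with $\epsilon/2$ and put $u^+:=u+h^+$. If $\Gamma(v)\le\Gamma(u)$, use (8) with $h=v-u$ and note that $-\Phi(h)\le\rho^2$. Otherwise use $h=0$. □

### 2.3 Lipschitz nonlinearities

To keep the iterates sparse, we add a multiple of $\|\cdot\|_0$ to the functional and let it decrease, in the spirit of the decreasing thresholds in [13, 14]. The new functional is again of the form (3), and each scalar minimization needs only one further comparison.

**Theorem 2.4.** *Let $\epsilon\in(0,1]$ and $s\in\mathbb N$, and let $(K,y)$ be stable of order $16s/\epsilon$ with constant $\kappa$. Starting from $u^{(0)}=0$, one can compute iterates $u^{(n)}\in\Sigma_{16s/\epsilon}$ with*

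$$\Gamma(u^{(n)})\le(1+\epsilon)\inf_{\Sigma_s}\Gamma+4^{-n}\Gamma(0).\tag{10}$$

*Each step takes at most $CsJ^{m+3}$ operations, where $C$ depends only on $\mathcal J$, $T$, $L$, $\kappa$ and $\epsilon$.*

*Proof.* Write $G_n:=\Gamma(u^{(n)})$ and $G^*:=\inf_{\Sigma_s}\Gamma$. If $G_n=0$, we keep $u^{(n)}$. Otherwise put

$$\Gamma_n:=\Gamma+\frac{\epsilon G_n}{8s}\|\cdot\|_0,\qquad\rho:=2\kappa\sqrt{G_n}.$$

Then $\Gamma_n(u^{(n)})\le3G_n\le\rho^2$. Apply Lemma 2.3 to $\Gamma_n$ with accuracy $\epsilon/(32\kappa^2)$. We accept $u^{(n+1)}:=u^+$ if $u^+\in\Sigma_{16s/\epsilon}$ and $\Gamma(u^+)\le G_n$, and we keep $u^{(n)}$ otherwise.

Suppose that $G_n>G^*$. By (4), every $v\in\Sigma_s$ with $\Gamma(v)\le G_n$ satisfies $\|v-u^{(n)}\|\le\rho$. Hence

$$\Gamma_n(u^+)\le G^*+\tfrac\epsilon8G_n+\tfrac\epsilon8G_n\le2G_n.$$

It follows that $\|u^+\|_0\le16s/\epsilon$ and that $G_{n+1}\le G^*+\frac\epsilon4G_n$. The last inequality is trivial if $G_n\le G^*$. Iterating it gives (10). □

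**Remark 2.5.** The theorem also solves the infinite dimensional problem. A best approximation of $v\in\ell_2$ from $\Sigma_s$ is obtained by deleting entries, which does not increase the penalty. Therefore

$$\inf_{\Sigma_s}\Gamma^{1/2}\le\Gamma(v)^{1/2}+L\|T\|\sigma_s(v).\tag{11}$$

Consider (1) with $\alpha_\mu\ge\alpha2^{a|\mu|}$ for some $a>0$, as is the case after the preconditioning in Section 3.1. Then

$$\sigma_s(v)\le\big(s^{-1/2}+2^{-aJ}\big)\frac{\Gamma_{\boldsymbol\alpha}(v)}{2\alpha}.$$

Choose $s\ge L^2\|T\|^2\Gamma_{\boldsymbol\alpha}(0)/(\epsilon\alpha)^2$ and $4^{aJ}\ge s$. Applying (11) to the vectors $v$ with $\Gamma_{\boldsymbol\alpha}(v)\le\Gamma_{\boldsymbol\alpha}(0)$ gives $\inf_{\Sigma_s}\Gamma_{\boldsymbol\alpha}\le(1+\epsilon)^2\inf_{\ell_2}\Gamma_{\boldsymbol\alpha}$.

For the recovery of the unknown, stability of order $2s$ is enough.

**Theorem 2.6.** *Let $s\in\mathbb N$, and let $(K,y)$ be stable of order $2s$ with constant $\kappa$. Starting from $u^{(0)}=0$, one can compute iterates $u^{(n)}\in\Sigma_{2s}$ such that, for every $u^\dagger\in\ell_2(\mathcal J)$,*

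$$\|u^{(n)}-u^\dagger\|\le2^{-n}\kappa\|K(0)-y\|+\big(1+5\kappa L\|T\|\big)\sigma_s(u^\dagger)+5\kappa\|K(u^\dagger)-y\|.\tag{12}$$

*Each step takes at most $CsJ^{m+3}$ operations, where $C$ depends only on $\mathcal J$, $T$, $L$ and $\kappa$. The noise level is not used.*

**Remark 2.7.** Estimate (12) is instance optimality in the sense of [11]. Its hypothesis is necessary up to the factor $2$ in the order. Indeed, suppose that some map $\Delta$, computable or not, satisfies $\|\Delta(y)-u\|\le\kappa\|K(u)-y\|$ for all $u\in\Sigma_s$ and all $y$. For $v\in\Sigma_s$ we get $\Delta(K(v))=v$, and hence $\|u-v\|\le\kappa\|K(u)-K(v)\|$ on $\Sigma_s$.

*Proof of Theorem 2.6.* Put $\varrho_n:=2^{-n}\|K(0)-y\|$ and $\varrho^*:=\inf_{v\in\Sigma_s}\|K(v)-y\|$. If $\varrho_0=0$, all iterates are zero. Otherwise we try to maintain

$$u^{(n)}\in\Sigma_{2s},\qquad\|K(u^{(n)})-y\|\le\varrho_n.\tag{13}$$

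Given (13), we apply Lemma 2.3 with accuracy $1/(64\kappa^2)$ to

$$\Gamma_n:=\|K(\cdot)-y\|^2+\frac{\varrho_n^2}{8s}\|\cdot\|_0,\qquad\rho:=2\kappa\varrho_n.$$

This is allowed because $\Gamma_n(u^{(n)})\le\frac54\varrho_n^2$. If $u^+$ satisfies (13) for $n+1$, we accept it. If not, all further iterates equal $u^{(n)}$.

Suppose that $\varrho^*<\varrho_n/4$, and take $v\in\Sigma_s$ with $\|K(v)-y\|\le\varrho_n/4$. By (4) we have $\|v-u^{(n)}\|\le\rho$, so

$$\Gamma_n(u^+)\le\big(\tfrac1{16}+\tfrac18+\tfrac1{16}\big)\varrho_n^2=\tfrac14\varrho_n^2.$$

This implies both parts of (13) for $n+1$. Hence the iteration stops only if $\varrho_n\le4\varrho^*$, and in all cases $\|K(u^{(n)})-y\|\le\max(\varrho_n,4\varrho^*)$.

Now let $v\in\Sigma_s$ be a best approximation of $u^\dagger$. Then

$$\varrho^*\le\|K(v)-y\|\le L\|T\|\sigma_s(u^\dagger)+\|K(u^\dagger)-y\|.$$

Estimating $\|u^{(n)}-v\|$ by (4) gives (12). □

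### 2.4 Smooth fidelity terms

We now turn to convergence to the exact minimizer of (1). Assume that $H(x,\xi):=|g(x,\xi)-y(x)|^2$ has an $L_1$-Lipschitz gradient in $\xi$, uniformly in $x$. Since $H\ge0$, we have $|\nabla_\xi H|^2\le2L_1H$. Thus $f:=\|K(\cdot)-y\|^2$ satisfies

$$\|\nabla f(u)-\nabla f(v)\|\le\lambda\|u-v\|,\qquad\|\nabla f(u)\|^2\le2\lambda f(u),\qquad\lambda:=L_1\|T\|^2.\tag{14}$$

We also count the $\xi$-gradient of (5) as one operation. The *thresholded gradient* at $u$ is the list of those $\partial_\mu f(u)$, $\mu\in\Lambda_J$, for which $u_\mu\ne0$ or $|\partial_\mu f(u)|>\alpha_\mu$. It determines a step of iterated soft thresholding.

Put $s_\alpha:=2\lambda\Gamma_{\boldsymbol\alpha}(0)/\alpha^2$. On the support of a global minimizer $u^*$ we have $|\partial_\mu f(u^*)|=2\alpha_\mu$, so this support is finite by (14). If $\alpha_\mu\ge\alpha2^{a|\mu|}$ with $a>0$, it lies in $\Lambda_J$ as soon as $4^{aJ}\ge s_\alpha$.

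**Theorem 2.8.** *Let $H$ be as above, let $u^*$ be a global minimizer of (1), and let $\operatorname{supp}u^*\subset\Lambda_J$. Assume that*

$$\|v-u^*\|^2\le\kappa^2\big(\Gamma_{\boldsymbol\alpha}(v)-\Gamma_{\boldsymbol\alpha}(u^*)\big)\tag{15}$$

*for all $v\in\Sigma_{s_\alpha}$ with $\Gamma_{\boldsymbol\alpha}(v)\le\Gamma_{\boldsymbol\alpha}(0)$. Starting from $u^{(0)}=0$, one can compute iterates $u^{(n)}\in\Sigma_{s_\alpha}$ such that $\Gamma_{\boldsymbol\alpha}(u^{(n)})$ is nonincreasing and*

$$\|u^{(n)}-u^*\|\le2^{-n}\kappa\,\Gamma_{\boldsymbol\alpha}(0)^{1/2}.$$

*Each step uses two thresholded gradients and at most $C(1+s_\alpha)J^{m+3}$ operations, where $C$ depends only on $\mathcal J$, $T$, $L_1$ and $\kappa$.*

**Remark 2.9.** The contraction condition in [13, (42)] yields quadratic growth along every segment from $u^*$ on which it holds, and it excludes other stationary points there. Condition (15) allows any number of other local minimizers.

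*Proof of Theorem 2.8.* We may assume $\Gamma_{\boldsymbol\alpha}(0)>0$. We construct the iterates so that

$$\Gamma_{\boldsymbol\alpha}(u^{(n)})-\Gamma_{\boldsymbol\alpha}(u^*)\le\Delta_n:=4^{-n}\Gamma_{\boldsymbol\alpha}(0).$$

By (15), this gives the error bound. Let $u=u^{(n)}$, $z=Tu$ and $\rho^2=\kappa^2\Delta_n$. Then $\Gamma_{\boldsymbol\alpha}(u+h)-\Gamma_{\boldsymbol\alpha}(u)=\Phi(h)$ for

$$\begin{aligned}W(x,\xi)&:=H(x,z(x)+\xi)-H(x,z(x))-\nabla_\xi H(x,z(x))\cdot\xi,\\ \varphi_\mu(\zeta)&:=\partial_\mu f(u)\,\zeta+2\alpha_\mu\big(|u_\mu+\zeta|-|u_\mu|\big).\end{aligned}$$

Condition (6) holds with $L_0=L_1$ and $w_0=0$. Let $S$ be the index set of the thresholded gradient at $u$. By (14), $\#S\le2s_\alpha$. Outside $S$ we have $\varphi_\mu\ge0$. Hence (7) holds with

$$w^2=(1+2L_1)H(\cdot,z),\qquad w_\mu^2=|\partial_\mu f(u)|^2+2\alpha_\mu|u_\mu|\quad(\mu\in S),$$

and $E\le C\Gamma_{\boldsymbol\alpha}(0)$.

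The vector $h=u^*-u$ satisfies $\Phi(h)\le0$ and $\|h\|\le\rho$. If $\mu\in\operatorname{supp}h\setminus S$, then $u^*_\mu\ne0$, and so $|\partial_\mu f(u^*)-\partial_\mu f(u)|\ge\alpha$. By (14), there are at most $s:=\lambda^2\rho^2/\alpha^2$ such indices. In particular $sE/\rho^2\le Cs_\alpha$, however small $\rho$ is. Theorem 2.2 with $\epsilon=1/(4+4\kappa^2)$ gives

$$\Gamma_{\boldsymbol\alpha}(u+h^+)-\Gamma_{\boldsymbol\alpha}(u^*)\le\epsilon\Delta_n+\epsilon\rho^2=\Delta_{n+1}.$$

Let $v$ be whichever of $u$ and $u+h^+$ has the smaller value. For $\mu\in\Lambda_J$, define $u^{(n+1)}_\mu$ by soft thresholding $v_\mu-\partial_\mu f(v)/\lambda$ at $2\alpha_\mu/\lambda$. This minimizes the quadratic majorant of $f$ at $v$ plus the penalty, so $\Gamma_{\boldsymbol\alpha}(u^{(n+1)})\le\Gamma_{\boldsymbol\alpha}(v)$.

A nonzero entry of $u^{(n+1)}$ requires $|v_\mu|>\alpha_\mu/\lambda$ or $|\partial_\mu f(v)|>\alpha_\mu$. Therefore

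$$\|u^{(n+1)}\|_0\le\frac\lambda{\alpha^2}\sum_\mu\alpha_\mu|v_\mu|+\frac{2\lambda}{\alpha^2}f(v)\le s_\alpha.\qquad\square$$

The following example shows that stability does not suffice for iterated soft thresholding.

**Example 2.10.** Let $T$ be the Haar synthesis operator and $g(\xi)=(\xi,\sigma\cos\xi,\sigma\sin\xi)$. Then $K=A+\sigma N$ with an isometry $A$, and (4) holds with $\kappa=1$ for all $\sigma$, $s$, $J$ and $y$. For $\sigma\ge3$, there is $\xi_0\in(3\pi/2,2\pi)$ with $\xi_0+\sigma^2\sin\xi_0=0$.

Let $Tu^\dagger$ be a sum of $s$ Haar wavelets with disjoint supports, scaled to take the values $\pm\xi_0$, and let $y=K(u^\dagger)$. Then $\nabla f(0)=0$. Iterated soft thresholding started at zero therefore stays there for every choice of thresholds. The iterates of Theorem 2.6 converge linearly to $u^\dagger$ whenever $\operatorname{supp}u^\dagger\subset\Lambda_J$.

## 3 Preconditioning

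We now explain how localized operators arise from ill-posed problems, and we extend the results to compositions. We then prove the property of localized operators that is needed in Section 4.

### 3.1 Multilevel preconditioning

Let $\mathcal F$ be a banded synthesis operator, for example that of the Haar basis or of a periodized Daubechies basis.

**Lemma 3.1.** *Suppose that a matrix $G$ satisfies*

$$|G_{\nu,\mu}|\le c_1\frac{2^{-r_1||\mu|-|\nu||}}{\big(1+2^{\min(|\mu|,|\nu|)}|x_\mu-x_\nu|\big)^{r_2}}\tag{16}$$

*with $r_1>d/2$ and $r_2>d$. Then $\mathcal FG$ is localized.*

*Proof.* Schur's lemma with the weights $2^{-d|\mu|/2}$ shows that (16) implies $\|G\|\le Cc_1$; see [9]. Let $G^{(k)}$ retain the entries with $||\mu|-|\nu||\le k$ and $2^{\min(|\mu|,|\nu|)}|x_\mu-x_\nu|\le k$. Then $\mathcal FG^{(k)}$ inherits (B1)–(B3) from $\mathcal F$, with a larger $R$. The matrix $G-G^{(k)}$ satisfies (16) with slightly smaller admissible exponents and a constant that tends to zero. □

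Consider an equation $g(\cdot,\mathcal A\phi)=y$, where $\mathcal A$ is a pseudodifferential operator of order $-a<0$ and $\phi=\sum_\mu\phi_\mu\psi_\mu$ is a wavelet expansion. We precondition by

$$u_\mu:=2^{-a|\mu|}\phi_\mu,\qquad Te_\mu:=2^{a|\mu|}\mathcal A\psi_\mu.\tag{17}$$

For sufficiently smooth wavelets with sufficiently many vanishing moments, the wavelet matrix of $T$ satisfies (16); see [15]. Thus $T$ is localized. The penalty $\alpha\sum|\phi_\mu|$ acquires the weights $\alpha_\mu=\alpha2^{a|\mu|}$, and (4) becomes a stability estimate in $H^{-a}$, as in [17].

In [13, 14], rapid decay of the type (16) serves to make off-diagonal blocks small. Here any decay beyond the critical exponents is enough.

**Corollary 3.2.** *In the setting (17), let $T$ be localized and assume $\|u-v\|\le\kappa\|K(u)-K(v)\|$ for all finitely supported $u,v$. Let $b,r>0$. Suppose that $\sum_\mu4^{b|\mu|}|\phi^\dagger_\mu|^2\le1$, and that the best $s$-term approximation error of $u^\dagger$ in $\ell_2$ is $O(s^{-r})$. From data with $\|K(u^\dagger)-y\|\le\delta\le1/2$, one can compute $O(\delta^{-1/r})$ coefficients $\phi^\delta_\mu$ with*

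$$\|(\phi^\delta_\mu-\phi^\dagger_\mu)_\mu\|=O\big(\delta^{b/(a+b)}\big)$$

*in $O(\delta^{-1/r}|\log\delta|^{m+4})$ operations.*

*Proof.* Take $s=\lceil\delta^{-1/r}\rceil$, $n=\lceil\log_2(1/\delta)\rceil$ and $J=\lceil n/(a+b)\rceil$. Then $\sigma_s(u^\dagger)\le Cs^{-r}+2^{-(a+b)J}\le C\delta$, and (12) gives $\|u^{(n)}-u^\dagger\|\le C\delta$. Undoing (17) leads to an error of at most $C2^{aJ}\delta+2^{-bJ}$. □

This is the optimal rate of the linear theory. Up to the logarithmic factor, the work is the number of terms that the assumed approximation rate requires for accuracy $\delta$.

### 3.2 Compositions and implicitly defined operators

Sums and tuples of localized operators are localized. This allows us to treat operators with an internal state $z\in\ell_2(\mathcal J')$, where $\mathcal J'$ is a second index set as in Section 2.1.

Let $O$ and $P$ be operators of the form (2) acting on pairs $(u,z)$, both with Lipschitz constant $L'$. Assume that for every $u$ there is $z(u)$ with

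$$P(u,z(u))=0,\qquad\|z-z(u)\|\le\kappa'\|P(u,z)\|\quad\text{for all }z.\tag{18}$$

In this subsection we set $K(u):=O(u,z(u))$ and define $\Gamma$ by (3).

**Proposition 3.3.** *Assume (18). For $\epsilon\in(0,1]$ put $\hat K:=(O,L'\kappa'\epsilon^{-1/2}P)$ and $\hat y:=(y,0)$, and let*

$$\hat\Gamma(u,z):=\|\hat K(u,z)-\hat y\|^2+\sum_\mu p_\mu(u_\mu).$$

*Then $\hat K$ has the form (2), and*

$$\hat\Gamma(u,z(u))=\Gamma(u)\le(1+\epsilon)\hat\Gamma(u,z)\qquad\text{for all }u,z.$$

*If $(K,y)$ is stable of order $s$, then so is $(\hat K,\hat y)$, with a constant depending only on $\kappa$, $\kappa'$ and $L'$.*

*Proof.* The form (2) follows by forming the tuple of the two linear operators. By (18) and the Cauchy–Schwarz inequality,

$$\|K(u)-y\|\le\|O(u,z)-y\|+L'\kappa'\|P(u,z)\|\le\sqrt{1+\epsilon}\,\|\hat K(u,z)-\hat y\|.$$

This proves the comparison of the functionals. Together with (4), it bounds $\|u-u'\|$ in terms of the residuals of two $s$-sparse pairs $(u,z)$ and $(u',z')$. Finally,

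$$\|z-z'\|\le\kappa'\big(\|P(u,z)\|+\|P(u,z')\|\big)\le\kappa'\big(\|P(u,z)\|+\|P(u',z')\|+L'\|u-u'\|\big).\qquad\square$$

Thus Theorems 2.4 and 2.6 apply to $\hat K$. The error $\sigma_s$ in (11) and (12) then refers to the pair consisting of the unknown and its state.

For example, consider a Hammerstein perturbation $K(u)=Au+\sigma\mathcal B\,g(\cdot,Tu)$. Let $\mathcal F$ be the synthesis operator of an orthonormal wavelet basis as in Section 3.1, and suppose that $A$, $T$ and $\mathcal B\mathcal F$ are localized. Then (18) holds for every $\sigma$ with

$$P(u,z)=\mathcal Fz-g(\cdot,Tu),\qquad O(u,z)=Au+\sigma\mathcal B\mathcal Fz.$$

Longer compositions are treated by introducing one state for each layer.

### 3.3 Approximation by martingales

The next lemma is the only place where localization is used.

**Lemma 3.4.** *Let $T$ be localized and $\eta\in(0,1)$. There are $q,D\in\mathbb N$ and $\beta\le\eta^2$, and for each $t\in\{0,\dots,q-1\}$ there are*

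- *nested partitions $\mathcal D_0=\{\Omega\},\mathcal D_1,\dots$ of $\Omega$, each into congruent cubes,*
- *a set $\mathcal J_t\subset\mathcal J$, partitioned into sets $I_Q$ indexed by these cubes,*
- *a linear operator $T_t:\ell_2(\mathcal J_t)\to L_2(\Omega;\mathbb R^m)$,*

*with the following properties.*

1. *Each $\mu\in\mathcal J$ lies outside exactly $\beta q$ of the sets $\mathcal J_t$.*
2. *Each cube $Q$ has between $2^d$ and $D$ children, and $\#I_Q\le D$. If $\mu\in I_Q$, then $Q$ has side at least $2^{-|\mu|}$.*
3. *For $\mu\in I_Q$, the function $T_te_\mu$ vanishes outside $Q$ and is constant on each child of $Q$. It has mean zero if $Q\ne\Omega$.*
4. *$\|(T-T_t)h\|\le\eta\|h\|$ for $h\in\ell_2(\mathcal J_t)$.*

*Proof.* Choose a banded $B$ with $\|T-B\|\le\eta/2$ and an odd $q$ with $\beta:=(d+1)/q\le\eta^2$. Choose an integer $k>R$ with

$$2^k>2Rq,\qquad2^{d/2}R\sum_{l\ge k}2^{-l\vartheta}\le\eta/2.\tag{19}$$

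For each $t$ put $\ell_0:=0$ and $\ell_i:=k+2k(t+(i-1)q)$ for $i\ge1$. Let $\mathcal D_i$ consist of the dyadic cubes of side $2^{-\ell_i}$, translated by $(t/q,\dots,t/q)$.

We call $\mu$ *bad* for $t$ in either of the following cases:

- $\ell_i-k\le|\mu|<\ell_i+k$ for some $i\ge1$;
- $|\mu|\ge k$, and some coordinate of $x_\mu$ is within $R2^{-|\mu|}$ of $t/q+2^{k-|\mu|}\mathbb Z$.

The first case occurs for exactly one $t$. In the second, $2^{|\mu|-k}$ times the coordinate is within $R2^{-k}<1/(2q)$ of $2^{|\mu|-k}t/q$ modulo $1$. Since $q$ is odd, these $q$ points are distinct multiples of $1/q$ modulo $1$. So each coordinate accounts for at most one $t$. We declare $\mu$ bad for the smallest remaining values of $t$ until it is bad for exactly $d+1$ of them. Let $\mathcal J_t$ be the set of indices that are not bad for $t$. This gives property 1.

Let $\mu\in\mathcal J_t$. If $|\mu|<\ell_1-k$, we put $\mu$ in $I_\Omega$. Otherwise $\ell_i+k\le|\mu|<\ell_{i+1}-k$ for some $i\ge1$. Since $2^{-\ell_i}\mathbb Z\subset2^{k-|\mu|}\mathbb Z$, the set in (B1) meets no face of $\mathcal D_i$. It therefore lies in one cube $Q\in\mathcal D_i$, and we put $\mu$ in $I_Q$. Property 2 follows from $1\le\ell_{i+1}-\ell_i\le2kq$.

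Let $\mathbb E_l$ denote averaging over the translated dyadic cubes of side $2^{-l}$, and define

$$T_te_\mu:=\mathbb E_{|\mu|+k}Be_\mu.$$

For $\mu\in I_Q$ with $Q\in\mathcal D_i$ we have $\ell_i\le|\mu|+k<\ell_{i+1}$. Together with (B2), this gives property 3.

For any $z\in L_2$, summing over the translated cubes of side $2^{-l}$ gives

$$\|z-\mathbb E_lz\|^2=\sum_Q\frac1{2|Q|}\int_Q\int_Q|z(x)-z(x')|^2\,dx\,dx'\le2^d\sup_{|\zeta|\le2^{-l}}\|z(\cdot+\zeta)-z\|^2.$$

Let $h\in\ell_2(\mathcal J_t)$ be finitely supported, and let $h_j$ be its part on level $j$. Then

$$(B-T_t)h=\sum_{l\ge k}\sum_j(\mathbb E_{j+l+1}-\mathbb E_{j+l})Bh_j.$$

For fixed $l$, the terms of the inner sum are orthogonal. By (B3), their norms are at most $2^{d/2}R2^{-l\vartheta}\|h_j\|$. Now (19) yields property 4. □

For a given cube $Q$, this construction produces $I_Q$ and the values of $T_te_\mu$, $\mu\in I_Q$, in a bounded number of operations.

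## 4 Reduction to a finite tree

In this section we prove Theorem 2.2. We fix $\eta\in(0,1)$, to be chosen at the end, and apply Lemma 3.4. The letter $c$ denotes constants depending only on $L_0$ and $\|T\|$. Constants $C$ may also depend on $\mathcal J$, $T$ and $\eta$.

By (6), the functional $F(z):=\int_\Omega W(x,z(x))\,dx$ satisfies

$$F(0)=0,\qquad|F(z)-F(z')|\le L_0\big(\rho+\|z\|+\|z'\|\big)\|z-z'\|.\tag{20}$$

Until the final proof we fix $t$, and we replace $I_Q$ by $I_Q\cap\Lambda_J$. Let $\mathcal D_N$ be the last partition whose cubes have side at least $2^{-J}$. Then $N\le J$, and only cubes of $\mathcal D_0,\dots,\mathcal D_N$ carry indices.

For $h\in\ell_2(\mathcal J_t\cap\Lambda_J)$ we write $h_Q$ for the restriction to $I_Q$, and we put

$$\Phi_t(h):=F(T_th)+\sum_\mu\varphi_\mu(h_\mu),\qquad X_i:=\sum_{l\le i}\sum_{Q\in\mathcal D_l}T_th_Q,\qquad X^*:=\max_{0\le i\le N}|X_i|.$$

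By property 3, $X_i$ is the average of $X_N=T_th$ over the cubes of $\mathcal D_{i+1}$. Doob's maximal inequality gives

$$\|X^*\|\le2\|T_th\|\le c\|h\|.\tag{21}$$

### 4.1 Adaptive choice of the index set

For a cube $Q$ of one of the partitions, define

$$\omega(Q):=\int_Qw^2+\sum_{Q'\subseteq Q}\sum_{\mu\in I_{Q'}}w_\mu^2,\qquad M(Q):=\max_{Q'\supseteq Q}\frac{\omega(Q')}{|Q'|}.$$

We have $\omega(\Omega)\le E$, and $\sum_l\omega(Q_l)\le\omega(Q)$ for disjoint subcubes $Q_l$ of $Q$.

Given $\tau>0$, let $\mathcal T$ consist of $\Omega$, of the cubes with $I_Q\cap S\ne\emptyset$ and their ancestors, and of all cubes in $\mathcal D_0,\dots,\mathcal D_N$ with

$$|Q|\,M(Q)\ge\tau.\tag{22}$$

A vector is *carried by* $\mathcal T$ if it is supported in $\bigcup_{Q\in\mathcal T}I_Q$.

**Lemma 4.1.** *The set $\mathcal T$ contains the ancestors of each of its cubes, and*

$$\#\mathcal T\le(J+1)(1+\#S+E/\tau).$$

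*It can be constructed in $C(\#\mathcal T+J\#S)$ operations.*

*Proof.* If $Q^+$ is the parent of $Q$, then

$$|Q|M(Q)=\max\big(\omega(Q),|Q|M(Q^+)\big)\le|Q^+|M(Q^+).$$

So (22) passes to ancestors, and $\mathcal T$ can be grown from the root. The sums over $S$ in $\omega$ are accumulated beforehand along the ancestors of the corresponding cubes.

Consider a partition with cubes of volume $v$. Its cubes satisfying (22) are covered by the maximal cubes $Q'$ with $\omega(Q')\ge\tau|Q'|/v$. These are disjoint, so their total volume is at most $vE/\tau$. Hence each partition contributes at most $E/\tau$ cubes through (22). □

The tree does not depend on the unknown correction $h$, and it may miss large entries of $h$. These cannot simply be deleted, because through the nonlinearity they may compensate for entries on distant levels. The next lemma shows that they can be deleted together with suitable other entries.

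**Lemma 4.2.** *There is $\gamma=\gamma(\mathcal J,T,\eta)>0$ such that the following holds for $\tau=\gamma\rho^2/s$. Let $h\in\ell_2(\mathcal J_t\cap\Lambda_J)$ satisfy $\|h\|\le\rho$ and $\#(\operatorname{supp}h\setminus S)\le s$. By deleting entries of $h$, one can obtain a vector $h'$ carried by $\mathcal T$ with*

$$\Phi_t(h')\le\Phi_t(h)+c\eta\rho^2.$$

*Proof.* If $\omega(\Omega)=0$, then $\Phi_t\ge0$ by (7), and $h'=0$ will do. So assume $\omega(\Omega)>0$, which makes $M$ positive.

*Step 1: two monotone sequences.* For $Q\in\mathcal D_i$, $i\le N$, with parent $Q^+$, define recursively

$$A(Q):=\max\Big\{\rho,\ \sup_Q|X_i|,\ |Q|^{-1/2}\|h_Q\|,\ A(Q^+)\Big\},$$

omitting the last term at the root. Put

$$a(Q):=\lceil\log_2A(Q)\rceil,\qquad b(Q):=\lceil\log_4M(Q)\rceil.$$

Let $Q_i(x)$ be the cube of $\mathcal D_i$ containing $x$, and write $a_i(x):=a(Q_i(x))$ and $b_i(x):=b(Q_i(x))$. Both are nondecreasing sequences of integers.

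The set where $\max_i\sup_{Q_i(x)}|X_i|$ exceeds a number $\theta$ is a disjoint union of maximal cubes, each with a child contained in $\{X^*>\theta\}$. Its measure is therefore at most $D|\{X^*>\theta\}|$. Moreover,

$$\int_\Omega\max_i\frac{\|h_{Q_i(x)}\|^2}{|Q_i(x)|}\,dx\le\sum_Q\|h_Q\|^2\le\rho^2.$$

With (21), we obtain a constant $C_1=C_1(\mathcal J,T,\eta)$ such that

$$\int_\Omega4^{a_N}\le C_1\rho^2.\tag{23}$$

Next let $Q\in\mathcal D_i$ and $l\in\mathbb N$. If $x\in Q$ and $b_N(x)\ge b(Q)+l$, then $M(Q_N(x))>4^{l-1}M(Q)$. So $x$ lies in a subcube $Q'$ of $Q$ with $\omega(Q')>4^{l-1}M(Q)|Q'|$. The maximal such subcubes have total volume at most $4^{1-l}\omega(Q)/M(Q)\le4^{1-l}|Q|$. Summing over $l$ gives

$$\int_Q(b_N-b_i)\le\tfrac43|Q|.\tag{24}$$

This is the dyadic form of the observation in [12] that the logarithm of a maximal function has bounded lower oscillation.

*Step 2: a family of cuts.* For $\nu\in\mathbb Z$, call $Q$ *kept* if $a(Q)-b(Q)\le\nu$, and *dropped* otherwise. Let $h^\nu$ be the restriction of $h$ to the kept cubes. Let $\chi_i(x)$ be $1$ if $Q_i(x)$ is kept and $0$ otherwise. Summation by parts, with $X_{-1}=0$, gives

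$$T_th^\nu=\sum_{i=0}^N\chi_i(X_i-X_{i-1})=\chi_NX_N+Z_\nu,\qquad Z_\nu:=\sum_{i<N}(\chi_i-\chi_{i+1})X_i.\tag{25}$$

Fix $x$. The indices $i$ for which $a_i$ has a given value form an interval, and $a_i-b_i$ is nonincreasing on it. Hence at most two of these indices satisfy $\chi_i\ne\chi_{i+1}$. Since $|X_i|\le2^{a_i}$, a geometric sum shows that $|Z_\nu|$ is at most four times the largest $2^{a_i}$ with $\chi_i\ne\chi_{i+1}$. Thus

$$|Z_\nu|^2\le16\sum_{i<N}|\chi_i-\chi_{i+1}|\,4^{a_i}.$$

For fixed $i$, we have $\chi_i\ne\chi_{i+1}$ for at most $(a_{i+1}-a_i)+(b_{i+1}-b_i)$ values of $\nu$. Furthermore, with $4^{a_{-1}}:=0$,

$$\sum_{i<N}4^{a_i}(a_{i+1}-a_i)\le\tfrac13\,4^{a_N},\qquad\sum_{i<N}4^{a_i}(b_{i+1}-b_i)=\sum_{i<N}(4^{a_i}-4^{a_{i-1}})(b_N-b_i).$$

The factor $4^{a_i}-4^{a_{i-1}}$ is nonnegative and constant on the cubes of $\mathcal D_i$. We integrate and use (24) and (23) to get

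$$\sum_{\nu\in\mathbb Z}\|Z_\nu\|^2\le16\big(\tfrac13+\tfrac43\big)\int_\Omega4^{a_N}\le32C_1\rho^2.$$

Put $n:=\lceil32C_1/\eta^2\rceil$. We can now fix $\nu\in\{n,\dots,2n-1\}$ with $\|Z_\nu\|\le\eta\rho$.

*Step 3: little is lost on the dropped cubes.* Let $\mathcal U$ be the family of maximal dropped cubes. They are disjoint, and each satisfies $M(Q)\le4^{b(Q)}\le4^{-n}4^{a(Q)}$. Hence

$$\sum_{Q\in\mathcal U}\omega(Q)\le4^{-n}\int_\Omega4^{a_N}\le\eta^2\rho^2.\tag{26}$$

These cubes cover $\{\chi_N=0\}$. By (7), (26) and the Cauchy–Schwarz inequality,

$$F(\chi_NX_N)-F(X_N)=-\int_{\{\chi_N=0\}}W(x,X_N)\,dx\le\int_{\{\chi_N=0\}}w(w+|X_N|)\le c\eta\rho^2.$$

Every deleted index contributes its $w_\mu^2$ to the left side of (26). So, in the same way, the deletion raises $\sum_\mu\varphi_\mu(h_\mu)$ by at most $2\eta\rho^2$. Using (25), (20) and $\|Z_\nu\|\le\eta\rho$, we arrive at

$$\Phi_t(h^\nu)\le\Phi_t(h)+c\eta\rho^2.$$

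*Step 4: the remaining entries outside the tree are small.* If $Q\notin\mathcal T$ is kept, then

$$\|h_Q\|^2\le|Q|4^{a(Q)}\le4^{2n-1}|Q|4^{b(Q)}\le4^{2n}|Q|M(Q)<4^{2n}\tau.$$

For such a cube $I_Q\cap S=\emptyset$, so at most $s$ of them have $h_Q\ne0$. Put $\gamma:=4^{-2n}\eta^2$, and let $h'$ be the restriction of $h^\nu$ to the cubes of $\mathcal T$. Then $\|h'-h^\nu\|\le\eta\rho$. Since $\varphi_\mu\ge0$ outside $S$, (20) gives $\Phi_t(h')\le\Phi_t(h^\nu)+c\eta\rho^2$. □

### 4.2 Minimization on the tree

On a cube $Q$, the coefficients attached to its proper ancestors enter $T_th$ only through a single vector in $\mathbb R^m$. This makes dynamic programming possible.

**Lemma 4.3.** *Let $\eta$ be sufficiently small in terms of $L_0$ and $\|T\|$. With $C\,\#\mathcal T\,J^{m+2}$ operations, one can compute a vector $h^t$ carried by $\mathcal T$ and a number $V^t$ such that*

$$\Phi(h^t)\le V^t+c\eta\rho^2,\qquad V^t\le\Phi_t(h')+c\sqrt\eta\,\rho^2$$

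*for every $h'$ carried by $\mathcal T$ with $\|h'\|\le\rho$.*

*Proof.* We use the following grid. For $r_0>0$ and $\delta\in(0,1)$, cover $\mathbb R^n$ by closed boxes such that each box has diameter at most $\delta(r_0+|\zeta|)$ for each of its points $\zeta$. To do so, subdivide $[-r_0,r_0]^n$ and each dyadic shell around it into $O(\delta^{-n})$ congruent cubes. A ball of radius $r_1\ge r_0$ about the origin then meets $O(\delta^{-n}\log(2r_1/r_0))$ boxes. The constants depend only on $n$.

*Coefficients.* Put $\hat\varphi_\mu(\zeta):=\varphi_\mu(\zeta)+\sqrt\eta\,\zeta^2$. For $Q\in\mathcal T$, intersect $[-\rho,\rho]^{I_Q}$ with the boxes for $\delta=\eta$ and $r_0=\rho(\#\mathcal T)^{-1/2}$. In each nonempty intersection choose a minimizer of $\sum_{\mu\in I_Q}\hat\varphi_\mu$, one coordinate at a time. Call the set of these points $\mathcal N_Q$, and put $\mathcal N:=\prod_{Q\in\mathcal T}\mathcal N_Q$. Since $\#\mathcal T\le2^{dJ+1}$, we have $\#\mathcal N_Q\le CJ$.

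For each $h'$ as in the statement there is $h''\in\mathcal N$ with

$$\|h''-h'\|\le2\eta\rho,\qquad\sum_\mu\hat\varphi_\mu(h''_\mu)\le\sum_\mu\hat\varphi_\mu(h'_\mu).\tag{27}$$

*Function values.* Take the grid in $\mathbb R^m$ with $\delta=\eta/(J+1)$ and $r_0=\rho$, and let $\pi$ map each point to the center of a box containing it. For $h\in\mathcal N$ define $\xi_\Omega:=0$ and

$$\xi_{Q'}:=\pi\big(\xi_Q+(T_th_Q)|_{Q'}\big)\qquad\text{for each child }Q'\text{ of }Q\in\mathcal T.$$

Those children that are not in $\mathcal T$ form a partition of $\Omega$. We call them *terminal*. Let $z_h$ be the function that equals $\xi_{Q'}$ on each terminal cube $Q'$.

Along the chain of cubes from the root to a terminal cube, the errors $d_i:=|\xi_{Q_{i+1}(x)}-X_i(x)|$ satisfy

$$d_{-1}=0,\qquad d_i\le(1+\delta)d_{i-1}+\delta\big(\rho+X^*(x)\big).$$

Hence $d_i\le((1+\delta)^{J+1}-1)(\rho+X^*)\le2\eta(\rho+X^*)$. By (21), $\|z_h-T_th\|\le c\eta(\rho+\|h\|)$. Property 4 and (20) now give

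$$|F(z_h)-F(T_th)|+|F(z_h)-F(Th)|\le c\eta\big(\rho^2+\|h\|^2\big),\qquad h\in\mathcal N.\tag{28}$$

For $h\in\mathcal N$ we have $\|h\|\le C2^{dJ/2}\rho$, and each $X_i$ is constant on cubes of volume at least $2^{-dJ}/D$. So $X^*\le C2^{dJ}\rho$, and the vectors $\xi_Q$ range over a set of at most $CJ^{m+1}$ grid points.

*Recursion.* We minimize

$$\tilde\Phi(h):=F(z_h)+\sum_\mu\hat\varphi_\mu(h_\mu)$$

exactly over $\mathcal N$. A pass from the root lists the possible values of each $\xi_Q$. For these values put $V_Q(\xi):=\int_QW(x,\xi)\,dx$ if $Q$ is terminal. For $Q\in\mathcal T$ put

$$V_Q(\xi):=\min_{h_Q\in\mathcal N_Q}\Big\{\sum_{\mu\in I_Q}\hat\varphi_\mu(h_\mu)+\sum_{Q'\text{ child of }Q}V_{Q'}\big(\pi(\xi+(T_th_Q)|_{Q'})\big)\Big\}.$$

Then $V^t:=V_\Omega(0)=\min_{\mathcal N}\tilde\Phi$, and backtracking gives a minimizer $h^t$. Each cube takes $CJ^{m+2}$ operations.

Let $\eta$ be so small that $c\eta\le\sqrt\eta$ for the constant in (28). The quadratic term in $\hat\varphi_\mu$ then absorbs $c\eta\|h^t\|^2$, which gives the first assertion. The second follows from $V^t\le\tilde\Phi(h'')$ together with (27), (28) and (20). □

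*Proof of Theorem 2.2.* For each $t$ we build $\mathcal T$ with $\tau=\gamma\rho^2/s$ and apply Lemma 4.3. We return the vector $h^+:=h^t$ for which $V^t$ is smallest. Lemmas 4.1 and 4.3 give the operation count (9).

Let $h$ be as in the theorem, and let $P_th$ be its restriction to $\mathcal J_t$. By property 1 of Lemma 3.4,

$$\frac1q\sum_t\|h-P_th\|^2=\beta\|h\|^2\le\eta^2\rho^2,\qquad\frac1q\sum_t\sum_\mu\varphi_\mu\big((P_th)_\mu\big)=(1-\beta)\sum_\mu\varphi_\mu(h_\mu).$$

By (20) and property 4, the average of $F(T_tP_th)$ over $t$ is at most $F(Th)+c\eta\rho^2$. Since $|F(Th)|\le c\rho^2$, there is a $t$ with

$$\Phi_t(P_th)\le(1-\beta)\Phi(h)+c\eta\rho^2.$$

We apply Lemma 4.2 to $P_th$, and then Lemma 4.3 to the resulting vector. This yields

$$\Phi(h^+)\le V^t+c\eta\rho^2\le(1-\beta)\Phi(h)+c\sqrt\eta\,\rho^2.$$

The constant $c$ does not depend on $\eta$. We may therefore choose $\eta$ so small that Lemma 4.3 applies, $c\sqrt\eta\le\epsilon$ and $\beta\le\eta^2\le\epsilon$. Since $\Phi(h)\le0$, this proves (8). □
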